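# The approximation error of learned sparsity-promoting regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthesis operator of an $\ell^1$ regularizer can be learned from data. We ask how many atoms it needs in order to perform as well as a learned Tikhonov regularizer on a Gaussian inverse problem with $n$ unknowns. For well-conditioned problems, the smallest excess risk attainable with $N\ge n$ atoms is of order $1+n/\log(eN/n)$. The required redundancy is therefore exponential in the inverse of the relative accuracy. For discretized ill-posed problems the decay is faster. We determine its exact asymptotics, including the constant, in terms of the lower edge of the spectrum of one matrix. We also show that the decay remains polylogarithmic in infinite dimensions. The lower bounds hold for every dictionary, with no normalization or incoherence assumption.

## 1. Problem formulation and main contributions

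Let
$$y=Ax+\varepsilon \tag{1.1}$$
be a linear inverse problem in $\mathbb R^n$, where $A$ is invertible but possibly very ill-conditioned. The vectors $x\sim\mathcal N(0,\Sigma_x)$ and $\varepsilon\sim\mathcal N(0,\Sigma_\varepsilon)$ are independent and have invertible covariances. A matrix $B\in\mathbb R^{n\times N}$, whose columns we call *atoms*, defines the reconstruction
$$R_B(y)=Bu,\qquad u\in\operatorname*{arg\,min}_{u'\in\mathbb R^N}\Big\{\tfrac12\|\Sigma_\varepsilon^{-1/2}(ABu'-y)\|^2+\|u'\|_1\Big\}. \tag{1.2}$$
The vector $Bu$ is unique even when $u$ is not. Its expected loss is $L(B)=\mathbb E\|R_B(y)-x\|^2$.

Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria [1] learn $B$ by minimizing an empirical version of $L$. Their work is a sequel to [2], which treats quadratic penalties. For Gaussian data the optimal Tikhonov regularizer of [2] is $R_{\rm Tik}(y)=\mathbb E[x\,|\,y]$, and we denote its loss by $L_{\rm Tik}$. This paper is about the gap between the two methods:
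$$\mathcal E(B)=L(B)-L_{\rm Tik}=\mathbb E\|R_B(y)-R_{\rm Tik}(y)\|^2,\qquad \mathcal E_N=\inf_{B\in\mathbb R^{n\times N}}\mathcal E(B). \tag{1.3}$$
We call $\rho=N/n$ the *redundancy*.

### Motivation

The estimates of [1] compare the learned operator with the best one in a prescribed class. The quantity $\mathcal E_N$ is the part of the error that no amount of training data removes. As $N$ grows, the penalty in (1.2) can approximate any norm on $\mathbb R^n$, so one may hope that learning $B$ costs little even when the signals are not sparse. Gaussian priors are the natural test of this hope, since for them Tikhonov regularization is optimal among all methods.

### Main contributions

1. For well-conditioned problems, $\mathcal E_N\asymp 1+n/\log(eN/n)$ for all $N\ge n$ (Theorem 2.2).
2. For discretized ill-posed problems we find the exact asymptotics of $\mathcal E_N$ (Theorem 2.4). To leading order, the best dictionary performs like Tikhonov regularization with a fraction $\frac{\nu\log\log\rho}{2\log\rho}$ of the modes left unregularized. For singular values $i^{-a}$ and prior variances $i^{-b}$, the exponent is $\nu=4a+b$.
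3. In infinite dimensions, the error lies between two explicit negative powers of $\log\rho$ (Theorem 5.1). Here the two exponents are close but do not match.
4. For well-conditioned problems, the analysis formulation needs only polynomial redundancy (Appendix A). It is therefore exponentially more economical than (1.2).

### Comparison with existing literature

The results of [1, 13] concern the sample error, and those of [4, 12] concern reconstruction errors for a given sparsifying transform. We know of no earlier determination of the order of $\mathcal E_N$.

Three lines of work are closest. The universal bounds for sparse approximation in [3, 9] count the subspaces spanned by atoms. They decay as a power of $\rho$ when a fixed fraction of $n$ atoms is active. Lemma 3.4 is a counting bound of this kind, and the new step is to apply it to a much smaller random subset of the active atoms. Next, a rate $1/\log(N/n)$ is known for minimum $\ell^1$-norm interpolation of noise with a Gaussian matrix [17]. The upper bound in Theorem 2.2 is a relative of that result and uses the same comparison inequality [11, 15]. Finally, Elad, Milanfar and Rubinstein [8] observed that reproducing an analysis prior exactly may require exponentially many atoms. Our separation concerns the risk, at fixed relative accuracy.

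We also borrow the polyhedral description of the Lasso [16], determinantal sampling of columns [6, 7], Rogers' economical coverings [14], and Ben-Tal and Nemirovski's use of auxiliary variables to approximate quadratic constraints [5].

## 2. Theoretical results on the approximation error (1.3)

Set
$$S=\Sigma_\varepsilon^{-1/2}A,\qquad \Theta=(I+S\Sigma_xS^*)^{-1},\qquad K=I-\Theta,\qquad H=\Theta^{1/2}(SS^*)^{-1}\Theta^{1/2}.$$
The vector $g=\Theta^{1/2}\Sigma_\varepsilon^{-1/2}y$ is standard Gaussian, and $R_{\rm Tik}(y)=S^{-1}\Theta^{-1/2}Kg$.

Let $\chi_1\le\dots\le\chi_n$ be the eigenvalues of $H$. They are also the eigenvalues of the covariance of $A^{-1}y-R_{\rm Tik}(y)$. In a diagonal problem, they are the additional risks incurred by leaving single modes unregularized.

**Assumption 2.1.** For some $c_0\in(0,1]$, we have $\Sigma_x\succeq c_0I$ and $S^*S\succeq c_0I$.

Put $\kappa=c_0^2/(1+c_0^2)$. From $S\Sigma_xS^*\succeq c_0SS^*\succeq c_0^2I$ we obtain
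$$K\succeq\kappa I,\qquad c_0\Theta^2\preceq H\preceq\Theta/c_0. \tag{2.1}$$

**Theorem 2.2.** Let Assumption 2.1 hold, and suppose that $\|\Sigma_x\|,\|S^*S\|\le1/c_0$. There are $c,C>0$, depending only on $c_0$, such that for all $N\ge n\ge1$
$$c\Big(1+\frac{n}{\log(eN/n)}\Big)\le\mathcal E_N\le C\Big(1+\frac{n}{\log(eN/n)}\Big).$$

Here $L_{\rm Tik}\asymp n$. Hence, for small $\eta$ and large $n$, the redundancy needed for $L(B)\le(1+\eta)L_{\rm Tik}$ satisfies $\log\rho\asymp1/\eta$.

To describe ill-posed problems, we consider a sequence of problems indexed by $n$.

**Assumption 2.3.** Assumption 2.1 holds with $c_0$ independent of $n$, and:

- $\|S\Sigma_xS^*\|/n\to\infty$;
- $\chi_{\lceil tn\rceil}\to\chi(t)$ for every $t\in(0,1)$, where $\chi(t)\sim\chi_0t^\nu$ as $t\to0$ for some $\chi_0,\nu>0$.

**Theorem 2.4.** Under Assumption 2.3, both $\liminf_n\mathcal E_{\lfloor\rho n\rfloor}/n$ and $\limsup_n\mathcal E_{\lfloor\rho n\rfloor}/n$ are equal to
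$$(1+o(1))\,\frac{\chi_0}{1+\nu}\left(\frac{\nu\log\log\rho}{2\log\rho}\right)^{1+\nu}\qquad\text{as }\rho\to\infty .$$

No commutation between $A$, $\Sigma_x$ and $\Sigma_\varepsilon$ is required.

**Example 2.5.** Take singular values $i^{-a}$ and prior variances $i^{-b}$, where $a,b\ge0$ and $2a+b>1$. Keep the first $n$ modes, and let the noise be white with the matching level $\sigma n^{-a-b/2}$. After rescaling,
$$A=\operatorname{diag}\big((i/n)^{-a}\big),\qquad \Sigma_x=\operatorname{diag}\big((i/n)^{-b}\big),\qquad \Sigma_\varepsilon=\sigma^2I .$$
Then $L_{\rm Tik}\asymp n$ and $\chi(t)=\sigma^4t^{4a+b}/(1+\sigma^2t^{2a+b})$. Theorem 2.4 applies with $\chi_0=\sigma^4$ and $\nu=4a+b$.

The lower bounds are proved in Section 3 and the upper bounds in Section 4. Both use the standard dual form of (1.2). Let $\Phi=\Theta^{1/2}SB$, with columns $\phi_k$, and set
$$D=\{p\in\mathbb R^n:\|\Phi^*p\|_\infty\le1\},\qquad F(p)=\tfrac12\langle p,\Theta p\rangle-\langle g,p\rangle .$$
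As $B$ varies, $D$ ranges over all intersections of at most $N$ symmetric slabs of positive width.

**Lemma 2.6.** Let $p$ be the minimizer of $F$ on $D$, and let $d=g-p$. A vector $u$ solves (1.2) if and only if $g=\Theta p+\Phi u$ and $\langle\Phi u,p\rangle=\|u\|_1$. Moreover,
$$\Phi u=Kg+\Theta d,\qquad \mathcal E(B)=\mathbb E\langle d,Hd\rangle. \tag{2.2}$$

*Proof.* The objective in (1.2) equals $\frac12\|\Theta^{-1/2}(g-\Phi u)\|^2+\|u\|_1$. Thus $u$ is optimal exactly when $p'=\Theta^{-1}(g-\Phi u)$ lies in $D$ and $\langle\Phi u,p'\rangle=\|u\|_1$. In that case $-\nabla F(p')=\Phi u$ is normal to $D$ at $p'$, so $p'=p$. The first identity in (2.2) follows. It gives $R_B(y)-R_{\rm Tik}(y)=S^{-1}\Theta^{1/2}d$, and hence the second. ∎

## 3. Lower bounds for an arbitrary synthesis operator

We first show that the active coefficients necessarily fluctuate. A small error therefore forces the weighted active atoms to have a small effective rank. We then show that a few of them must locate $g$ accurately, which is possible only if $N$ is very large.

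### 3.1. Fluctuations of the active coefficients

The following is an inequality of Cramér–Rao type, with no dependence on the dimension.

**Lemma 3.1.** Let $u\in(0,\infty)^m$ have density proportional to $e^{-V}$, where $V$ is a quadratic polynomial with Hessian $G\succ0$. With $U=\operatorname{diag}(u)$, we have
$$\operatorname{Cov}(u)\succeq\mathbb E\big[(G+4U^{-2})^{-1}\big],\qquad \mathbb E\langle u,\nabla V(u)\rangle=m.$$

*Proof.* Call a smooth vector field $v$ *admissible* if $v$ and its derivatives grow polynomially and $v_k=0$ on $\{u_k=0\}$ for each $k$. Integration by parts gives $\mathbb E\langle v,\nabla V\rangle=\mathbb E\operatorname{div}v$ for such fields. The choice $v=u$ proves the second claim.

Let $s=\langle v,\nabla V\rangle-\operatorname{div}v$. Applying the same identity to $\psi v$, for a smooth $\psi$ with the same growth properties, gives $\mathbb E[s\psi]=\mathbb E\langle v,\nabla\psi\rangle$. In particular $\mathbb Es=0$ and
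$$\mathbb Es^2=\mathbb E\big[\langle v,Gv\rangle+\langle(v\cdot\nabla)v,\nabla V\rangle-\langle v,\nabla\operatorname{div}v\rangle\big]
=\mathbb E\Big[\langle v,Gv\rangle+\sum_{k,l}\partial_lv_k\,\partial_kv_l\Big].$$
The last equality holds because $(v\cdot\nabla)v$ is admissible.

Put $J=(G+4U^{-2})^{-1}=U(UGU+4I)^{-1}U$ and fix $h\in\mathbb R^m$. The field $v=Jh$ is admissible, and $\partial_lv_k=8J_{kl}v_l/u_l^3$. The matrix $\Pi=4U^{-1}JU^{-1}$ satisfies $0\preceq\Pi\preceq I$, so $\sum_l\Pi_{kl}^2\le1$ for each $k$. Therefore
$$\sum_{k,l}\partial_lv_k\,\partial_kv_l=4\sum_{k,l}\Pi_{kl}^2\frac{v_k}{u_k}\frac{v_l}{u_l}\le4\sum_k\frac{v_k^2}{u_k^2}.$$
It follows that $\mathbb Es^2\le\mathbb E\langle v,J^{-1}v\rangle=\mathbb E\langle h,Jh\rangle$. Since also $\mathbb E[s\langle h,u\rangle]=\mathbb E\langle h,Jh\rangle$, the Cauchy–Schwarz inequality gives $\operatorname{Var}\langle h,u\rangle\ge\mathbb E\langle h,Jh\rangle$. ∎

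Write $\|u\|_0$ for the number of nonzero entries of $u$.

**Proposition 3.2.** For every $B$ there is a measurable solution $u$ of (1.2), with $\|u\|_0\le n$ almost surely, such that the matrices
$$M=\tfrac12\Phi\operatorname{diag}(u),\qquad Q=\mathbb E\big[M(I+M^*M)^{-1}M^*\big]$$
satisfy $0\preceq Q\preceq I$ and $Q\preceq\mathbb E[dd^*]$. Moreover, $\mathbb E\|u\|_0=\mathbb E\langle\Phi u,g\rangle$.

*Proof.* Let $\mathsf F$ be a nonempty face of $D$. Its normal cone is pointed and has dimension $n-\dim\mathsf F$. It is generated by the signed atoms $\pm\phi_k$ whose inner product with the points of $\mathsf F$ equals $1$. Triangulate this cone using these generators.

For each simplicial cone $\mathsf C$ of maximal dimension in the triangulation, form the *cell* $\Theta\operatorname{relint}\mathsf F+\operatorname{relint}\mathsf C$. The point $p$ is characterized by the condition that $g-\Theta p$ is normal to $D$ at $p$. Hence these finitely many cells partition $\mathbb R^n$ up to a null set. On each cell, let $u$ be the coefficient vector of $g-\Theta p$ in the atoms that generate $\mathsf C$. By Lemma 2.6, it solves (1.2).

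Fix a cell with support $\mathcal I$, and change the signs of the atoms so that $u_{\mathcal I}>0$. The map $(p,u_{\mathcal I})\mapsto\Theta p+\Phi_{\mathcal I}u_{\mathcal I}$ is an affine bijection from $\operatorname{relint}\mathsf F\times(0,\infty)^{\mathcal I}$ onto the cell. So, conditionally on the cell and on $p$, the law of $u_{\mathcal I}$ is as in Lemma 3.1, with
$$V=\tfrac12\|\Theta p+\Phi_{\mathcal I}u_{\mathcal I}\|^2,\qquad G=\Phi_{\mathcal I}^*\Phi_{\mathcal I}.$$
The conditional second moment of $d$ dominates its conditional covariance, which is that of $\Phi_{\mathcal I}u_{\mathcal I}$. Furthermore,
$$\Phi_{\mathcal I}(G+4U^{-2})^{-1}\Phi_{\mathcal I}^*=M(I+M^*M)^{-1}M^*\preceq I,\qquad \langle u_{\mathcal I},\nabla V\rangle=\langle\Phi u,g\rangle .$$
We conclude by applying Lemma 3.1 and averaging. ∎

### 3.2. Subsampling the active atoms

The next identity is known (see [6]), and we include its short proof.

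**Lemma 3.3.** Given $Z\in\mathbb R^{n\times N}$, draw $T\subset\{1,\dots,N\}$ with probability proportional to $\det(Z_T^*Z_T)$. Let $\Pi_T$ be the orthogonal projection onto the span of the selected columns. Then
$$\mathbb E[I-\Pi_T]=(I+ZZ^*)^{-1},\qquad \mathbb E|T|=\operatorname{tr}\big[Z^*Z(I+Z^*Z)^{-1}\big].$$

*Proof.* Expansion in principal minors gives $\sum_T\det(Z_T^*Z_T)=\det(I+ZZ^*)$. Append a column $\xi$ to $Z$. The left side increases by $\sum_T\det(Z_T^*Z_T)\|(I-\Pi_T)\xi\|^2$, and the right side by $\det(I+ZZ^*)\langle\xi,(I+ZZ^*)^{-1}\xi\rangle$. This proves the first identity. The second follows because $|T|=\operatorname{tr}\Pi_T$ almost surely. ∎

**Lemma 3.4.** Let $\xi$ be a centered Gaussian vector in $\mathbb R^m$ with covariance at least $I$. For each $T\subset\{1,\dots,N\}$, fix a subspace $V_T$ of dimension at most $|T|$. Let $T$ be random, with arbitrary dependence on $\xi$, and suppose that $\mathbb E|T|\le j$ for some $j\in(0,N]$. Then, for all $\lambda>0$,
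$$\frac{m-j}{2}\log(1+\lambda)\le j\log\frac{eN}{j}+\frac\lambda2\,\mathbb E\operatorname{dist}^2(\xi,V_T).$$

*Proof.* For fixed $T$, Gaussian integration on $V_T^\perp$ shows that
$$Y_T=(1+\lambda)^{(m-|T|)/2}\exp\big(-\tfrac\lambda2\operatorname{dist}^2(\xi,V_T)\big)$$
has mean at most $1$. For random $T$, we bound one term by the sum over all subsets and obtain $\mathbb E[(j/N)^{|T|}Y_T]\le(1+j/N)^N\le e^j$. The claim follows from Jensen's inequality for the logarithm. ∎

All our lower bounds that depend on $N$ come from the following inequality. It does not require Assumption 2.1.

**Proposition 3.5.** Let $P$ be an orthogonal projection of rank $m$ such that $H\succeq\bar\chi P$ and $PK^2P\succeq\bar\kappa^2P$, with $\bar\chi,\bar\kappa>0$. Suppose that $\mu>0$ and $j\in(0,N]$ satisfy
$$j\ge\frac{\mathcal E(B)}{\mu}+\sum_{i=1}^n\Big(1-\frac{\chi_i}{\mu}\Big)_+ . \tag{3.1}$$
Then, for all $\lambda>0$,
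$$\frac{m-j}{2}\log(1+\lambda)\le j\log\frac{eN}{j}+\frac{\lambda}{\bar\kappa^2}\Big(\frac{4\mu}{\bar\chi}\,\mathbb E\|u\|_0+\mathbb E\|P\Theta d\|^2\Big). \tag{3.2}$$

*Proof.* Let $W=H/\mu+(I-H/\mu)_+$, so that $W\succeq I$ and $W\succeq(\bar\chi/\mu)P$. Conditionally on $g$, draw $T$ as in Lemma 3.3 with $Z=W^{1/2}M$. Since $Z^*Z\succeq M^*M$, Proposition 3.2 and (2.2) give
$$\mathbb E|T|\le\mathbb E\operatorname{tr}\big[M^*WM(I+M^*M)^{-1}\big]=\operatorname{tr}(WQ)\le j .$$

Let $\mathbf 1$ be the indicator vector of the support of $u$. Then $W^{1/2}\Phi u=2Z\mathbf 1$, and so
$$\mathbb E\big[\|(I-\Pi_T)W^{1/2}\Phi u\|^2\,\big|\,g\big]=4\langle\mathbf 1,Z^*(I+ZZ^*)^{-1}Z\mathbf 1\rangle\le4\|u\|_0 .$$
With $V_T=\operatorname{span}\{P\phi_k:k\in T\}$, this implies
$$\mathbb E\operatorname{dist}^2(P\Phi u,V_T)\le\frac{4\mu}{\bar\chi}\,\mathbb E\|u\|_0 .$$
By (2.2), $\operatorname{dist}^2(PKg,V_T)\le2\operatorname{dist}^2(P\Phi u,V_T)+2\|P\Theta d\|^2$. Now apply Lemma 3.4 to $\xi=PKg/\bar\kappa$ in the range of $P$. ∎

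We record one case of (3.1) for later use:
$$\mathcal E(B)\le\chi_1+\dots+\chi_r\quad\Longrightarrow\quad\text{(3.1) holds with }\mu=\chi_r,\ j=r. \tag{3.3}$$

### 3.3. Proofs of the lower bounds

*Proof of Theorem 2.2 (lower bound).* The hypotheses give $\Theta\succeq\kappa I$, and hence $\chi_1\ge c_0\kappa^2$ by (2.1).

*Step 1: $\mathcal E(B)\ge c$.* It suffices to bound $\mathbb E\|d\|^2$ from below, so we may assume $\mathbb E\|d\|^2\le\kappa^2/256$. Markov's inequality gives $\mathbb P(\|d\|>\kappa\sqrt n/4)\le1/16$. The Paley–Zygmund inequality gives $\mathbb P(\|g\|\ge\sqrt n/2)\ge3/16$. Thus, with probability at least $1/8$,
$$2\sqrt n\,\|M\|\ge\|\Phi u\|\ge\kappa\|g\|-\|d\|\ge\kappa\sqrt n/4 .$$
Consequently $\mathbb E\|d\|^2\ge\operatorname{tr}Q\ge\mathbb E\big[\|M\|^2/(1+\|M\|^2)\big]\ge c$.

*Step 2: $\mathcal E(B)\ge cn/\log(eN/n)$.* Take $\mu=\kappa^2\chi_1/40$ and $j=\mathcal E(B)/\mu$. We may assume $j\le n$. Apply (3.2) with $P=I$, $\bar\chi=\chi_1$, $\bar\kappa=\kappa$ and $\lambda=1$. Since $\mathbb E\|\Theta d\|^2\le\mathcal E(B)/\chi_1$, we get
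$$\frac{n-j}{2}\log2\le j\log\frac{eN}{j}+\frac n{10}+\frac j{40}.$$
Hence $t=j/n$ satisfies $t\log(eN/n)+t\log(1/t)\ge1/10$. One of the two terms is at least $1/20$, and $t\log(1/t)\le\sqrt t$. In both cases $t\ge1/(400\log(eN/n))$. ∎

*Proof of Theorem 2.4 (lower bound).* Fix $\tau\in(0,1/2)$ and a large $\rho$, and set
$$t=(1-2\tau)\frac{\nu\log\log\rho}{2\log\rho},\qquad r=\lceil tn\rceil,\qquad N=\lfloor\rho n\rfloor .$$
Suppose that, for infinitely many $n$, some $B$ satisfies $\mathcal E(B)\le\chi_1+\dots+\chi_r$.

By (3.3) we may use (3.2) with $\mu=\chi_r$, $j=r$ and $\lambda=1/\mu$. Let $P$ project onto the eigenvectors of $H$ with index at least $\lceil\tau n\rceil$, and take $\bar\chi=\chi_{\lceil\tau n\rceil}$ and $\bar\kappa=\kappa$. By (2.1), $\mathbb E\|P\Theta d\|^2\le\mathcal E(B)/c_0\le n\mu/c_0$. Dividing (3.2) by $n$ and passing to the limit, we find
$$\frac{1-\tau-t}{2}\log\Big(1+\frac1{\chi(t)}\Big)\le t\log\frac{e\rho}{t}+\frac1{\kappa^2}\Big(\frac4{\chi(\tau)}+\frac1{c_0}\Big).$$
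As $\rho\to\infty$, the left side is asymptotic to $\frac{1-\tau}2\nu\log\log\rho$ and the right side to $\frac{1-2\tau}2\nu\log\log\rho$. This is a contradiction for large $\rho$. Therefore
$$\liminf_n\frac{\mathcal E_N}{n}\ge\lim_n\frac1n\sum_{i\le r}\chi_i=\int_0^t\chi=(1+o(1))\frac{\chi_0t^{1+\nu}}{1+\nu}.$$
Since $\tau$ is arbitrary, the lower bound follows. ∎

## 4. On the choice of the synthesis operator

By Lemma 2.6, it suffices to construct the polyhedron $D$.

### 4.1. Random atoms

We use the following form of Gordon's comparison inequality [11, 15]. Let $\Xi\in\mathbb R^{m\times N}$, $h\in\mathbb R^N$ and $h'\in\mathbb R^m$ have independent standard Gaussian entries, and let $\psi$ be continuous. Then
$$\mathbb P\Big(\min_{\|u\|=1}\{\|\Xi u\|-\psi(u)\}<0\Big)\le2\,\mathbb P\Big(\|h'\|\le\max_{\|u\|=1}\{\langle h,u\rangle+\psi(u)\}\Big). \tag{4.1}$$

**Lemma 4.1.** There are absolute constants $c,C>0$ with the following property. Let $N\ge n$, and let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^n$. There is $t>0$ with $t^2\ge c\log(eN/n)$ such that, for each unit vector $e_0$, the set
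$$\mathcal Z=\{v:|\langle\xi_k,v\rangle|\le t\text{ for all }k\}$$
satisfies the following with probability at least $1-C/n$:

1. some $v^\circ\in\mathcal Z$ has $v^\circ-e_0\perp e_0$ and $\|v^\circ-e_0\|\le1/t$;
2. some $w$ has $w-e_0\perp e_0$, $\|w-e_0\|\le C/t$ and $\langle w,v\rangle\le1$ for all $v\in\mathcal Z$.

*Proof.* We may assume $n\ge2$. Let $\gamma_k=\langle\xi_k,e_0\rangle$, and let the columns of $\Xi$ be the components of the $\xi_k$ in $e_0^\perp$. Define $t$ by $\mathbb P(|\gamma_1|>t)=c_1n/N$, where the absolute constant $c_1\le1/4$ is fixed below. Then $t\ge1$ and $t^2\ge c\log(eN/n)$.

If (1) fails, the set $\{\gamma+\Xi^*z:\|z\|\le1/t\}$ misses $[-t,t]^N$. By separation, some unit vector $u$ satisfies $\|\Xi u\|<t\langle\gamma,u\rangle-t^2\|u\|_1$. By (4.1), applied conditionally on $\gamma$, this has probability at most
$$2\,\mathbb P\Big(\|h'\|^2\le\sum_kY_k^2\Big),\qquad Y_k=(|t\gamma_k+h_k|-t^2)_+ .$$

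Let $\varphi$ be the standard Gaussian density and $s=t^2/\sqrt{1+t^2}$. Then $s\ge t/\sqrt2$ and $s^2\ge t^2-1$. For $l=2,4$ we obtain
$$\mathbb EY_k^l\le(1+t^2)^{l/2}\,\frac{2\,l!\,\varphi(s)}{s^{l+1}}\le C_1\frac{\varphi(t)}{t}\le C_1\mathbb P(|\gamma_1|>t),$$
with $C_1$ absolute. Choose $c_1\le1/(8C_1)$. Then $\sum_kY_k^2$ has mean and variance at most $n/8$, whereas $\|h'\|^2$ has mean $n-1$ and variance $2(n-1)$. Chebyshev's inequality proves (1).

For (2), let $\mathcal I=\{k:|\gamma_k|>t\}$. With probability at least $1-C/n$, we have $|\mathcal I|\ge c_1n/2$. Set
$$w=\frac{\sum_{k\in\mathcal I}\operatorname{sign}(\gamma_k)\xi_k}{\sum_{k\in\mathcal I}|\gamma_k|}.$$
Then $\langle w,v\rangle\le1$ on $\mathcal Z$. Given $\gamma$, the vector $w-e_0$ is a centered isotropic Gaussian in $e_0^\perp$, with variance at most $1/(t^2|\mathcal I|)$ per coordinate. Another application of Chebyshev's inequality completes the proof. ∎

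*Proof of Theorem 2.2 (upper bound).* Draw $\mathcal Z$ independently of $g$, and set
$$s_0=\sqrt{\operatorname{tr}K},\qquad D=s_0K^{-1/2}\mathcal Z,\qquad s=\|K^{1/2}g\|,\qquad e_0=K^{1/2}g/s .$$
For $p=s_0K^{-1/2}v$ and $d=g-p$ we have, up to a term depending only on $g$,
$$F(p)=\tfrac12\langle d,\Theta d\rangle-ss_0\langle e_0,v\rangle. \tag{4.2}$$

Suppose that the conclusions of Lemma 4.1 hold. Since $s_0v=se_0-K^{1/2}d$, the minimizer satisfies
$$\langle e_0,v\rangle-1\le\langle e_0-w,v\rangle\le\frac{C\|d\|}{ts_0}.$$
The point corresponding to $v^\circ$ has $\|d^\circ\|^2\le\kappa^{-1}\big((s-s_0)^2+s_0^2/t^2\big)$. Comparing the two points in (4.2) gives $\frac\kappa2\|d\|^2\le\frac12\|d^\circ\|^2+Cs\|d\|/t$. Hence
$$\|d\|^2\le C\Big((s-s_0)^2+\frac{s^2+s_0^2}{t^2}\Big).$$
The right side has mean at most $C(1+n/t^2)$, because $\mathbb Es^2=s_0^2\le n$ and $\mathbb E(s-s_0)^2\le\operatorname{Var}(s^2)/s_0^2\le2$.

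On the exceptional event, $F(p)\le F(0)$ gives $\|d\|\le3\|g\|/\kappa$. This event has probability at most $C/n$ conditionally on $g$, so it contributes at most $C$. Some realization of $\mathcal Z$ therefore has $\mathbb E\|d\|^2\le C(1+n/t^2)$. We conclude by (2.1) and (2.2). ∎

### 4.2. Using unregularized modes as auxiliary variables

The ideal choice of $D$ would be close to the ellipsoid $\{p:\langle p,Kp\rangle\le\operatorname{tr}K\}$. We approximate its quadratic form on blocks of $k$ coordinates. The value on each block is stored in a mode with small $\chi_i$, which is then left unregularized. Because the slabs must be symmetric, one further mode is used to fix a sign.

The sharp constant relies on the fact that, in an economical covering, most points are almost at the covering radius from the nearest center.

**Lemma 4.2.** Let $\alpha>0$. There are integers $\rho_k$, with $\log\rho_k\sim\frac\alpha2k\log k$, such that the following holds for all $k\ge k_0(\alpha)$. Let $v^\circ$ be a random vector in the centered ball $\mathbb B\subset\mathbb R^k$ of radius $R_0=\sqrt k\log k$. Then there is a maximum $\psi$ of $\rho_k$ affine functions, each bounded in absolute value by $\omega=5R_0^2$ on $\mathbb B$, such that
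$$\psi(v)\ge\tfrac12\|v\|^2\ \text{ on }\mathbb B,\qquad \mathbb E\big[\psi(v^\circ)-\tfrac12\|v^\circ\|^2\big]\le k^{-\alpha}.$$

*Proof.* Let $R=k^{(1-\alpha)/2}/\log k$ and $\rho_k=\lceil k^2(2R_0/R)^k\rceil$. Draw a set $\mathcal C$ of $\rho_k$ independent uniform points in $2\mathbb B$. Write $\Delta(v)=\operatorname{dist}(v,\mathcal C)$ and
$$\psi(v)=\max_{z\in\mathcal C}\big\{\langle z,v\rangle-\tfrac12\|z\|^2+\tfrac12R^2\big\}=\tfrac12\|v\|^2+\tfrac12\big(R^2-\Delta(v)^2\big).$$
Each affine function is bounded by $5R_0^2$ on $\mathbb B$.

The ball $\mathbb B$ has an $(R/k)$-net with $e^{O(k\log k)}$ points. For each of them, $\Delta>(1-1/k)R$ has probability at most $e^{-k^2/4}$. Thus $\Delta\le R$ on all of $\mathbb B$ with probability tending to $1$.

For fixed $v\in\mathbb B$ and $s\ge0$, a union bound gives $\mathbb P(\Delta(v)\le Re^{-s/k})\le\min\{1,2k^2e^{-s}\}$. Hence
$$\mathbb E\,\tfrac12\big(R^2-\Delta(v)^2\big)_+\le R^2\,\mathbb E\Big(\log\frac R{\Delta(v)}\Big)_+\le\frac{R^2}{k}\big(1+\log(2k^2)\big)=o(k^{-\alpha}).$$
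Integrating over the law of $v^\circ$ and using Markov's inequality, we find a set $\mathcal C$ with both properties. ∎

**Proposition 4.3.** Let $\alpha>0$, and let $k$ be large enough, depending only on $\alpha$. Consider any sequence of problems of dimensions $n\to\infty$ such that $S^*S\succeq c_0I$ and $\|S\Sigma_xS^*\|/n\to\infty$. Then
$$\limsup_n\Big(\frac{\mathcal E_{\rho_kn}}{n}\Big)^{1/2}\le\limsup_n\Big(\frac1n\sum_{i\le n/k}\chi_i\Big)^{1/2}+\Big(\frac{3}{c_0k^{1+\alpha}}\Big)^{1/2}.$$

*Proof.* Throughout, $k$ is fixed and $n\to\infty$. We will use $H\preceq\Theta/c_0$, which only requires $S^*S\succeq c_0I$.

*Step 1: coordinates.* Let $e_0$ be a unit eigenvector of $\Theta$ for its smallest eigenvalue $\theta$, so that $n\theta\to0$. The number $s=n^{2/3}\theta^{-1/3}$ satisfies
$$\theta s\to0,\qquad n/s\to0,\qquad \theta s^2=o(n). \tag{4.3}$$
Let $r=\lfloor(n-1)/(k+1)\rfloor$ and $m=n-rk$. For large $n$ we have $r+1\le m\le n/k$. Choose an $m$-dimensional subspace $V$ containing $e_0$ and the first $m-1$ eigenvectors of $H$. Then
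$$\operatorname{tr}(HP_V)\le\sum_{i\le n/k}\chi_i+1/c_0. \tag{4.4}$$

For a small $\delta>0$, chosen below, write
$$p=s\zeta e_0+\delta\eta+\pi,\qquad \zeta\in\mathbb R,\quad \eta\in V\cap e_0^\perp\cong\mathbb R^{m-1},\quad \pi\in V^\perp\cong\mathbb R^{rk}.$$
Choose orthonormal coordinates on $V^\perp$ in which
$$q(\pi):=\tfrac12\langle\pi,K\pi\rangle=\tfrac12\sum_i\lambda_i\pi_i^2,\qquad 0<\lambda_i<1 .$$
Let $g_0=\langle g,e_0\rangle$ and $g'=P_{V^\perp}g$. Let $\pi^\circ$ be obtained by clipping each coordinate of $g'$ to $[-\log k,\log k]$.

Split the coordinates of $\pi$ into $r$ blocks of size $k$. On block $j$, apply Lemma 4.2 in the variables $v_i=\sqrt{\lambda_i}\,\pi_i$, with $v_i^\circ=\sqrt{\lambda_i}\,\pi_i^\circ$. Call the resulting function $\Psi_j(\pi)$, and set $\Psi=\sum_j\Psi_j$. Then
$$\Psi\ge q\ \text{ on }[-\log k,\log k]^{rk},\qquad \mathbb E(\Psi-q)(\pi^\circ)\le rk^{-\alpha},\qquad \operatorname{Var}\Psi(\pi^\circ)\le r\omega^2. \tag{4.5}$$
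The last bound holds because the blocks are independent. Put $\bar\Psi=\mathbb E\Psi(\pi^\circ)+n^{2/3}$.

*Step 2: the polyhedron.* Define $D$ by
$$|\zeta|\le1,\qquad \|\eta\|_\infty\le\omega,\qquad \|\pi\|_\infty\le\log k,\qquad \Big|\sum_{j\le r}\eta_j\Big|\le\bar\Psi,$$
together with the following constraint for each $j\le r$ and each affine function $\ell$ in the maximum defining $\Psi_j$:
$$\big|\ell(\pi)-\eta_j+\omega-(\omega+\ell(0))(1-\zeta)\big|\le\omega. \tag{4.6}$$
The constant terms inside the absolute value cancel, so every constraint is a symmetric slab. There are at most $n+1+r\rho_k\le\rho_kn$ of them.

By (4.6), $\Psi_j(\pi)\le\eta_j+2\omega(1-\zeta)$ on $D$. Summing over $j$ gives
$$q(\pi)\le\bar\Psi+2\omega r(1-\zeta)\qquad\text{on }D. \tag{4.7}$$
Let $p^\circ$ have coordinates $\zeta=1$, $\pi=\pi^\circ$, $\eta_j=\Psi_j(\pi^\circ)$ for $j\le r$, and $\eta_j=0$ otherwise. Since $-2\omega\le\ell(\pi^\circ)-\Psi_j(\pi^\circ)\le0$, the point $p^\circ$ belongs to $D$ whenever $\Psi(\pi^\circ)\le\bar\Psi$.

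*Step 3: locating the minimizer.* Because $e_0$ is an eigenvector of $\Theta$,
$$F(p)=\tfrac12\theta s^2\zeta^2-sg_0\zeta+\tfrac12\|\pi-g'\|^2-q(\pi)-\tfrac12\|g'\|^2+\delta\big\langle\eta,\tfrac\delta2\Theta\eta+\Theta\pi-g\big\rangle .$$
Choose $\delta$ so small that, for $p\in D$ and $\|g\|\le n$, both $\|\delta\eta\|$ and the absolute value of the last term are at most $1$. Consider the event
$$\mathcal G=\big\{\Psi(\pi^\circ)\le\bar\Psi,\ \ \|g\|\le n,\ \ g_0\ge\theta s+2\omega r/s\big\}.$$
It is contained in $\{g_0>0\}$, and $\mathbb P(\mathcal G)\to1/2$ by (4.3) and (4.5). On $\mathcal G$, for $|\zeta|\le1$,
$$\tfrac12\theta s^2(\zeta^2-1)+sg_0(1-\zeta)\ge(sg_0-\theta s^2)(1-\zeta)\ge2\omega r(1-\zeta).$$
Let $p$ now be the minimizer of $F$ on $D$. Combining the last estimate with (4.7) and $F(p)\le F(p^\circ)$, we obtain on $\mathcal G$
$$\|\pi-g'\|^2\le\|\pi^\circ-g'\|^2+2(\Psi-q)(\pi^\circ)+2|\bar\Psi-\Psi(\pi^\circ)|+4 .$$
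The right side is nonnegative and independent of $g_0$. By (4.5), its mean is at most
$$ne^{-(\log k)^2/2}+2rk^{-\alpha}+o(n).$$

We always have $\|\pi-g'\|^2\le2n(\log k)^2+2\|g\|^2$. By the Cauchy–Schwarz inequality, the event $\{g_0>0\}\setminus\mathcal G$ therefore contributes $o(n)$ to the mean. Since $D$ is symmetric, $p$ is an odd function of $g$. It follows that
$$\mathbb E\|\pi-g'\|^2=2\,\mathbb E\big[\|\pi-g'\|^2\,\mathbf 1_{g_0>0}\big]\le3nk^{-1-\alpha}+o(n). \tag{4.8}$$

*Step 4: the risk.* Decompose
$$d=P_Vg+(g'-\pi)-s\zeta e_0-\delta\eta,$$
and apply the triangle inequality for the norm $(\mathbb E\langle\cdot,H\,\cdot\rangle)^{1/2}$. The first term is bounded by (4.4), and the second by (4.8) and $\|H\|\le1/c_0$. The squared norms of the last two terms are at most $\theta s^2/c_0=o(n)$ and $1/c_0$. ∎

*Proof of Theorem 2.4 (upper bound).* Fix $\alpha>\nu$, and let $k$ be the largest integer with $\rho_k\le\rho$. As $\rho\to\infty$,
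$$\frac1k\sim\frac{\alpha\log\log\rho}{2\log\rho}.$$
Since $k^{-1-\alpha}=o(k^{-1-\nu})$, Proposition 4.3 gives
$$\limsup_n\frac{\mathcal E_{\lfloor\rho n\rfloor}}{n}\le(1+o(1))\int_0^{1/k}\chi=(1+o(1))\frac{\chi_0}{1+\nu}\,k^{-1-\nu}.$$
Letting $\alpha\downarrow\nu$ completes the proof. ∎

## 5. An infinite-dimensional example

We now keep all the modes of Example 2.5, with $\sigma=1$:
$$y_i=(i/n)^{-a}x_i+\varepsilon_i,\qquad x_i\sim\mathcal N\big(0,(i/n)^{-b}\big),\quad \varepsilon_i\sim\mathcal N(0,1),\qquad i\in\mathbb N .$$
Here $n$ is the effective dimension, and $n\to\infty$ is the small-noise limit. We assume $b>1$ and $a>1/2$. These correspond to the square-integrability and compatibility assumptions of [1].

The atoms are now arbitrary elements of $\ell^2$. As in [1], the data term in (1.2) is read as $\frac12\|ABu\|^2-\sum_iy_i(ABu)_i$, where the series converges in mean square.

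**Theorem 5.1.** Let $\nu=4a+b$ and $\gamma=2a+2b-1$. There are $c,C>0$, depending only on $a$ and $b$, such that for all large $\rho$
$$c\,(\log\rho)^{-\frac{\gamma(1+\nu)}{\gamma+\nu}}\le\liminf_n\frac{\mathcal E_{\lfloor\rho n\rfloor}}n\le\limsup_n\frac{\mathcal E_{\lfloor\rho n\rfloor}}n\le C\Big(\frac{\log\log\rho}{\log\rho}\Big)^{\frac{\gamma(1+\nu)}{\gamma+\nu+1}} .$$

We do not determine the exact exponent in this setting.

*Proof.* With $\tau_i=i/n$, the relevant matrices are diagonal, and
$$K_{ii}=\frac1{1+\tau_i^{2a+b}},\qquad \chi_i=\tau_i^{2a}\,\Theta_{ii}.$$

*Step 1: reduction to finitely many modes.* Fix $n$ and $B$. The reconstruction minimizes
$$\tfrac12\|Av\|^2-\sum_iy_i(Av)_i+\min\{\|u\|_1:Bu=v\}$$
over the finite-dimensional range of $B$. Truncating the problem and the atoms to $n'$ modes amounts to truncating the first two terms, and then the minimizer.

As $n'\to\infty$, the truncated quadratic forms converge to a positive definite form on this range, and the linear forms converge in mean square. By strong convexity, the reconstructions converge in mean square. The Tikhonov reconstructions do as well. Hence the truncated errors converge to $\mathcal E(B)$, and it suffices to prove a lower bound that is uniform in large $n'$.

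*Step 2: the lower bound.* Let $t$ be small, $n\ge1/t$ and $r=\lceil tn\rceil$. Suppose that $\mathcal E(B)\le\chi_1+\dots+\chi_r$ in the truncated problem. With $\mu=\chi_r\asymp t^\nu$, we have $\mathcal E(B)\le n\mu\le n$. By Proposition 3.2 and (2.2),
$$\mathbb E\|u\|_0=\operatorname{tr}K+\mathbb E\langle\Theta d,g\rangle\le\operatorname{tr}K+\Big(\mathcal E(B)\sum_i\frac{\Theta_{ii}^2}{\chi_i}\Big)^{1/2}\le Cn,$$
where we used $\Theta_{ii}^2/\chi_i\le\min\{1,\tau_i^{-2a}\}$ and $a>1/2$.

For an integer $\Lambda\ge1$, let $P$ project onto the modes $\Lambda n<i\le2\Lambda n$. We may take $\bar\chi=\Lambda^{2a}/2$ and $\bar\kappa=c\Lambda^{-2a-b}$, and we have $\mathbb E\|P\Theta d\|^2\le n\mu/\bar\chi$. Then (3.3) and (3.2) with $\lambda=1$ give
$$\frac{\Lambda-2t}{2}\log2\le2t\log\frac{e\rho}{t}+Ct^\nu\Lambda^{1+\gamma}.$$
Choose $\Lambda=\lfloor c_1t^{-\nu/\gamma}\rfloor$, with $c_1$ so small that the last term is at most $\Lambda/10$. We obtain
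$$t^{-(\gamma+\nu)/\gamma}\le C\log(e\rho/t).$$
This is false for $t=c_2(\log\rho)^{-\gamma/(\gamma+\nu)}$, if $c_2$ is small and $\rho$ is large. For this $t$, every $B$ therefore satisfies $\mathcal E(B)\ge\chi_1+\dots+\chi_r\ge cnt^{1+\nu}$.

*Step 3: the upper bound.* Use atoms supported on the first $\Lambda n$ modes. The remaining modes contribute
$$\sum_{i>\Lambda n}\tau_i^{-b}K_{ii}\le Cn\Lambda^{-\gamma}.$$
Apply Proposition 4.3 in dimension $\Lambda n$, with $c_0=\Lambda^{-2a}$ and $\alpha=2a+\gamma$. For $\Lambda\le k$ and $k\rho_k\le\rho$, we get
$$\limsup_n\frac{\mathcal E_{\lfloor\rho n\rfloor}}n\le C\Big((\Lambda/k)^{1+\nu}+\Lambda^{1+2a}k^{-1-\alpha}+\Lambda^{-\gamma}\Big).$$
The middle term is at most the last. The choice $\Lambda=\lceil k^{(1+\nu)/(\gamma+\nu+1)}\rceil$ bounds the right side by $Ck^{-\gamma(1+\nu)/(\gamma+\nu+1)}$. The largest admissible $k$ is of order $\log\rho/\log\log\rho$. ∎

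## Appendix A. Connections with the analysis formulation

For $\Omega\in\mathbb R^{N\times n}$, the analysis reconstruction $\hat x$ minimizes
$$\tfrac12\|\Sigma_\varepsilon^{-1/2}(Ax'-y)\|^2+\|\Omega x'\|_1$$
over $x'\in\mathbb R^n$.

**Proposition A.1.** Under the hypotheses of Theorem 2.2, for each $\delta\in(0,1)$ there is $\Omega$ with at most $Cn/\delta^2$ rows such that
$$\mathbb E\|\hat x-x\|^2-L_{\rm Tik}\le C(1+\delta n).$$

*Proof.* The optimality condition shows that $p=\Theta^{-1}(g-\Theta^{1/2}S\hat x)$ minimizes $F$ on the zonotope $D=\Theta^{-1/2}(S^*)^{-1}\Omega^*[-1,1]^N$. As in Lemma 2.6, the excess risk is $\mathbb E\langle d,Hd\rangle$. Every centered zonotope with $N$ generators arises in this way.

By [10], some centered zonotope $\mathcal Z$ with at most $Cn/\delta^2$ generators lies between the Euclidean balls of radii $1-\delta$ and $1$. Take $D=s_0K^{-1/2}\mathcal Z$, and compare the minimizer with $v^\circ=(1-\delta)e_0$ in (4.2). This gives
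$$\frac\kappa2\|d\|^2\le\frac{(s-(1-\delta)s_0)^2}{2\kappa}+\delta ss_0 .$$
Taking expectations concludes the proof. ∎

Thus, for large $n$, a relative excess risk $\eta$ is attained with redundancy $O(\eta^{-2})$ in the analysis formulation. By Theorem 2.2, the synthesis formulation requires redundancy at least $e^{c/\eta}$ for small $\eta$.
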